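\documentclass[11pt,a4paper]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bbX}{\mathbb X}
\newcommand{\bbY}{\mathbb Y}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vecr}{\operatorname{vec}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Os}{O^{*}}

\title{The Computational Complexity of Bayesian Envelope Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Posterior inference for the response envelope model relies on Markov chain Monte Carlo or on variational approximation, without guarantees on running time. We determine how its worst-case cost depends on the envelope dimension $u$. We use the standard conjugate priors with isotropic inverse-Wishart scales and a matrix-normal prior on the Euclidean envelope parameter. Let $N$ bound the sample size $n$, the numbers of responses and predictors, and the scale and bit length of the input. For every data set, the marginal likelihood can be computed to relative error $\delta$, and the posterior can be sampled to total variation error $\delta$, in time $(N+\log(1/\delta))^{O(u^2)}$. This is polynomial for each fixed $u$ and needs no identifiability, eigengap or large-sample condition. The quadratic exponent is optimal under the randomized exponential time hypothesis. For any $\gamma>0$, no algorithm with running time $\chi(u)N^{o(u^2)}$ can, on all data sets, approximate the log marginal likelihood within $n^{1-\gamma}$ or sample from a distribution within Kullback--Leibler divergence $n^{1-\gamma}$ of the posterior. The same exponent governs one step of Laplace variational inference. The exact coordinate update is computable in time $(N+\log(1/\delta))^{O(u^2)}$, while, under the same hypothesis and for the worst current iterate, the maximization that defines its Laplace approximation cannot be done in time $\chi(u)N^{o(u^2)}$.
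\end{abstract}

\section{Introduction}\label{sec1}

The envelope model of \citet{cook2010} improves the efficiency of multivariate regression by splitting the response into a material part, which depends on the predictors, and an immaterial part, which does not. The split is described by a $u$-dimensional subspace of the $r$-dimensional response space. Estimating this subspace is a nonconvex problem, and much of the literature concerns how to solve it \citep{cookzhang2016,cook2016}.

In the Bayesian setting, \citet{khare2017} developed a Gibbs sampler on the Stiefel manifold, and \citet{chakraborty2024} developed a Metropolis-within-Gibbs sampler in a Euclidean parameterization. To avoid the cost of these chains, \citet{kim2026} reparameterized the posterior and applied coordinate-ascent Laplace variational inference (CALVI), a method due to \citet{wang2013}. They proved that one Laplace update is asymptotically equivalent to the exact coordinate update, in fixed dimension and under a localization and curvature assumption.

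These works leave open whether the posterior can be computed quickly at all. To our knowledge, no algorithm was known to sample it in polynomial time for every data set, even when $u=1$. Nor was it known whether accepting a variational approximation can make the problem easier. A grid over the subspaces has size exponential in $u(r-u)$. On the other hand, starting values are usually built from $u$ eigenvectors of a sample covariance matrix \citep{cook2016}, which might suggest that a search over about $r^u$ candidates is enough.

We show that the correct exponent is $u^2$. Let $N$ be the size of the problem, defined in Section~\ref{sec3}. For the prior of Section~\ref{sec2}, we prove the following.
\begin{enumerate}
\item[(i)] For every data set, the marginal likelihood can be computed and the posterior can be sampled, to accuracy $\delta$, in time $(N+\log(1/\delta))^{O(u^2)}$ (Theorem~\ref{thm:upper}).
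\item[(ii)] Under the randomized exponential time hypothesis, neither task can be done on all data sets in time $\chi(u)N^{o(u^2)}$, for any computable function $\chi$. This remains true if an error of $n^{1-\gamma}$ is allowed in the log marginal likelihood or in Kullback--Leibler (KL) divergence (Theorem~\ref{thm:lower}). The bound therefore applies to every variational family from which one can sample.
\item[(iii)] The exact variational update that CALVI approximates is computable within the time bound in (i) (Theorem~\ref{thm:update}). The global maximization in the Laplace update is subject to the lower bound in (ii), for a suitable current iterate (Theorem~\ref{thm:laplace}).
\end{enumerate}

The algorithm builds on the tractability of problems that involve few quadratic forms. \citet{barvinok1993} used moments of quadratic forms to decide feasibility of a fixed number of quadratic equations, and \citet{grigoriev2005} obtained an exponent linear in their number. \citet{ge2021} combined polynomial approximation with coordinatewise sampling for the Bingham distribution on the sphere, whose density depends on one quadratic form; see also \citet{power2026}. We apply these ideas to determinants of three Gram matrices on an unbounded parameter space. On the negative side, \citet{lai2024} and \citet{lai2025} proved that general quadratic optimization over Grassmann and Stiefel manifolds is NP-hard. The envelope likelihood is much more special, since it involves only two $r\times r$ matrices, and NP-hardness does not determine an exponent. Our main construction shows that this likelihood can nevertheless encode about $u^2/2$ quadratic equations of our choosing.

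Section~\ref{sec2} reviews the model, and Section~\ref{sec3} reviews CALVI and the model of computation. Section~\ref{sec4} presents the algorithm, Section~\ref{sec5} presents the lower bounds, and Section~\ref{sec6} discusses their scope. The proofs are in the Supplementary Material.

\section{Review of the Bayesian response envelope model}\label{sec2}

Let $1\le u\le r-1$. For $A\in\R^{(r-u)\times u}$, the parameterization of \citet{cook2016} is
\[
C=\begin{pmatrix}I_u\\A\end{pmatrix},\qquad D=\begin{pmatrix}-A^\top\\ I_{r-u}\end{pmatrix},\qquad
\Gamma=C(C^\top C)^{-1/2},\qquad \Gamma_0=D(D^\top D)^{-1/2}.
\]
We write $P=\Gamma\Gamma^\top$ for the projection onto the envelope. Given predictors $X_i\in\R^p$, the responses $Y_1,\dots,Y_n\in\R^r$ are independent, with
\[
Y_i\sim\mathcal N_r\big(\mu+\Gamma\eta X_i,\ \Gamma\Omega\Gamma^\top+\Gamma_0\Omega_0\Gamma_0^\top\big).
\]
We use the prior of \citet{chakraborty2024} with the isotropic inverse-Wishart scales adopted by \citet{kim2026}. The prior on $\mu$ is flat, and
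\begin{align*}
\Omega&\sim\mathcal{IW}_u(\psi_1I,\nu_1), & \Omega_0&\sim\mathcal{IW}_{r-u}(\psi_0I,\nu_0),\\
\eta\mid A,\Omega&\sim\mathcal{MN}(\Gamma^\top B_0,\Omega,M^{-1}), & A&\sim\pi=\mathcal{MN}(A_0,U_0,V_0).
\end{align*}

Let $\bbY$ and $\bbX$ be the data matrices, and let $\bbY_c$ and $\bbX_c$ be their centered versions. Put
\begin{gather*}
M_n=\bbX_c^\top\bbX_c+M,\qquad F=\bbY_c^\top\bbX_c+B_0M,\qquad a=\frac{n-1+\nu_1}{2},\qquad b=\frac{n-1+\nu_0}{2},\\
S_1=\bbY_c^\top\bbY_c+B_0MB_0^\top-FM_n^{-1}F^\top+\psi_1I,\qquad S_0=\bbY_c^\top\bbY_c+\psi_0I.
\end{gather*}
Then $S_1\succeq\psi_1I$ and $S_0\succeq\psi_0I$. Given $A$, the matrices $\bbY\Gamma$ and $\bbY\Gamma_0$ follow two independent conjugate normal models. Integrating out $\mu,\eta,\Omega$ and $\Omega_0$ gives
\begin{equation}\label{eq:post}
p(A\mid\bbY)=\frac{L(A)\pi(A)}{Z},\qquad
L(A)=|\Gamma^\top S_1\Gamma|^{-a}\,|\Gamma_0^\top S_0\Gamma_0|^{-b},\qquad Z=\E_\pi L(A).
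\end{equation}
The marginal likelihood is $Z$ times the explicit factor
\begin{equation}\label{eq:const}
n^{-r/2}\pi^{-(n-1)r/2}\Big(\frac{|M|}{|M_n|}\Big)^{u/2}\psi_1^{u\nu_1/2}\psi_0^{(r-u)\nu_0/2}\,
\frac{\varGamma_u(a)\,\varGamma_{r-u}(b)}{\varGamma_u(\nu_1/2)\,\varGamma_{r-u}(\nu_0/2)},
\end{equation}
in which $\pi$ is the usual constant and $\varGamma_j$ is the multivariate gamma function. Given $A$, the other parameters have inverse-Wishart and normal posteriors. Posterior computation thus reduces to evaluating $Z$ and sampling from \eqref{eq:post}.

\section{Review of CALVI and the model of computation}\label{sec3}

\paragraph{The coordinate update for $A$.}
\citet{kim2026} apply a mean-field factorization after rescaling $\eta,\Omega,\Omega_0$ and centering $\mu$. Let $W$ and $W_0$ be the current variational means of the two rescaled precision matrices. Let $\eta_q$ be the current mean of the rescaled coefficient, and let $\mathcal N(\mu_q,\Sigma_q)$ be the current factor for the intercept. We call $(W,W_0,\eta_q,\mu_q,\Sigma_q)$ the \emph{state}. The exact update for $A$ has density proportional to $e^{f(A)}$, where, by their equation (S7),
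\begin{equation}\label{eq:f}
f(A)=\frac\kappa2\log|C^\top C|-\frac12\tr(WC^\top G_1C)-\frac12\tr(W_0D^\top G_2D)+\tr(W\eta_qF^\top C)+\log\pi(A).
\end{equation}
Here $\kappa=2n+\nu_1+\nu_0$, $G_1=G+\psi_1I+B_0MB_0^\top$ and $G_2=G+\psi_0I$, with
$G=(\bbY-1_n\mu_q^\top)^\top(\bbY-1_n\mu_q^\top)+n\Sigma_q$.
The remaining updates use only the mean and covariance of the factor for $A$. CALVI replaces the exact update by a normal distribution centered at the maximizer of $f$.

\paragraph{Size and running time.}
All inputs are rational, and time is counted in bit operations. The \emph{size} $N$ is the least integer $N\ge2$ that bounds
\begin{itemize}
\item $n$, $r$ and $p$;
\item the absolute value and the bit length of each entry of the data and the hyperparameters, and of the state when one is given;
\item $\psi_1^{-1}$, $\psi_0^{-1}$, $\|U_0^{-1}\|_{op}$ and $\|V_0^{-1}\|_{op}$.
\end{itemize}
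Thus a bound that is polynomial in $N$ is polynomial in the magnitudes of the inputs, not in their logarithms.

A finite computation cannot return a continuous random variable. We say that a law $q$ is \emph{sampled in time $T$} if, for every $h\in(0,1/2)$, a randomized algorithm running in time $T(1+\log(1/h))^{O(1)}$ returns a rational matrix $\hat A$ that can be coupled with $A\sim q$ so that $\Pr(\|\hat A-A\|_F>h)\le h$.

\paragraph{The complexity assumption.}
The lower bounds use the randomized form of the exponential time hypothesis of \citet{impagliazzo2001}.

\begin{assumption}\label{eth}
There is a constant $c>0$ such that no bounded-error randomized algorithm decides 3-SAT on $m$ variables in time $O(2^{cm})$.
\end{assumption}

We need only one of its consequences. No bounded-error algorithm decides whether a graph on $v$ vertices has a clique of size $\ell$ in time $\chi(\ell)v^{o(\ell)}$, for any computable $\chi$ \citep[see also][Theorem 14.21]{chen2006,cygan2015}. The published proof is a deterministic reduction from 3-SAT, so it applies equally to randomized algorithms.

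\section{Posterior computation for the Bayesian response envelope model}\label{sec4}

\subsection{Reduction to three Gram matrices}

For $S\succ0$ we have $|\Gamma_0^\top S\Gamma_0|=|S|\,|\Gamma^\top S^{-1}\Gamma|$ and $|\Gamma^\top S\Gamma|=|C^\top SC|/|C^\top C|$. Hence
\begin{equation}\label{eq:gram}
\begin{aligned}
L(A)&=|S_0|^{-b}\,|C^\top C|^{a+b}\,|C^\top S_1C|^{-a}\,|C^\top S_0^{-1}C|^{-b}\\
&=|S_1|^{-a}\,|D^\top D|^{a+b}\,|D^\top S_1^{-1}D|^{-a}\,|D^\top S_0D|^{-b}.
\end{aligned}
\end{equation}
Let $k=\min(u,r-u)$. Although $A$ has $u(r-u)$ entries, the likelihood depends on them only through the $3k(k+1)/2$ entries of three $k\times k$ Gram matrices. Under the prior these entries are quadratic forms in a normal vector. The following proposition exploits this structure.

\begin{proposition}\label{prop:gauss}
Let $k\le r\le K$ with $K\ge2$. Let $C$ be a normal random $r\times k$ matrix, possibly degenerate, in which $k$ fixed rows form $I_k$. Suppose that $\|\E C\|_F\le K$ and $\|\operatorname{Cov}(\vecr C)\|_{op}\le K$. For $j=1,2,3$, let $\Lambda_j$ be symmetric with spectrum in $[1/K,K]$, and let $|s_j|\le K$. Let $h(C)$ be a product of two entries of $C$. If all inputs are rational with at most $K$ bits per entry, then
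\[
\E\Big[h(C)\prod_{j=1}^3|C^\top\Lambda_jC|^{s_j}\Big]
\]
can be computed deterministically, with absolute error at most $2^{-K}$, in time $K^{O(k^2)}$.
\end{proposition}

The proof is given in Section~\ref{sec:S1}. Because $C$ contains an identity block, the choices of $h$ include the constant $1$ and any single entry. The exponentially small error is essential, since the posterior may be concentrated on a set of exponentially small prior probability.

\subsection{Algorithm and running time}

Proposition~\ref{prop:gauss} gives $Z$ directly. It also applies after conditioning on some coordinates of $A$, because the remaining coordinates are still normal under the prior. This leads to a sampler that uses no Markov chain.
\begin{enumerate}
\item Write $\vecr A$ as an affine function of coordinates $x_1,\dots,x_d$, $d=u(r-u)$, that are independent under the prior.
\item For $j=1,\dots,d$, draw $x_j$ from the density proportional to its prior density times $\E_\pi[L\mid x_1,\dots,x_j]$, evaluating this expectation by Proposition~\ref{prop:gauss}.
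\item Given $A$, draw $\Omega,\Omega_0,\eta$ and $\mu$ from their conjugate posteriors.
\end{enumerate}

\begin{theorem}\label{thm:upper}
Let $k=\min(u,r-u)$ and $\delta\in(0,1/2)$. For every data set and every prior of the form in Section~\ref{sec2}, both of the following can be done in time $(N+\log(1/\delta))^{O(k^2)}$:
\begin{enumerate}
\item[(a)] compute $Z$, and hence the marginal likelihood, deterministically with relative error at most $\delta$;
\item[(b)] sample from a law $q$ with $d_{TV}(q,p(\cdot\mid\bbY))\le\delta$.
\end{enumerate}
The implied constant is absolute.
\end{theorem}

The model need not be correct, the posterior may be multimodal, and $n$ may be smaller than $r$. The marginal likelihoods for $u=0$ and $u=r$ are available in closed form, so part (a) has the following immediate consequence.

\begin{corollary}\label{cor:dim}
Fix $k_0$, and let the prior on the envelope dimension have rational weights supported on $\{u:\min(u,r-u)\le k_0\}$. Then the posterior probabilities $p(u\mid\bbY)$ can be computed with relative error $\delta$ in time polynomial in $\log(1/\delta)$ and in the largest size of the candidate models.
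\end{corollary}

These are the probabilities that \citet{kim2026} approximate by BIC weights. The nonconjugate coordinate update can be computed in the same way.

\begin{theorem}\label{thm:update}
For every data set and state, the mean and covariance of the density proportional to $e^{f}$ can be computed deterministically, with entrywise error at most $\delta\in(0,1/2)$, in time $(N+\log(1/\delta))^{O(k^2)}$.
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:update} are proved in Section~\ref{sec:S2}.

\section{Theoretical limits of posterior and variational computation}\label{sec5}

The lower bounds hold for a fixed family of priors. Let $\tau\ge1$ be a rational constant, and set
\begin{equation}\label{eq:prior}
\psi_1=\psi_0=\tau^{-1},\quad \nu_1=u,\quad \nu_0=r-u,\quad B_0=0,\quad M=\tau^{-1}I,\quad A_0=0,\quad U_0=\tau I,\quad V_0=\tau I.
\end{equation}
The simulations of \citet{kim2026} use \eqref{eq:prior} with $\tau=10^6$.

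\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{eth} holds, and fix $\gamma\in(0,1)$ and the prior \eqref{eq:prior}. There is no computable $\chi$ for which any of the following can be done, on all data sets, in time $\chi(u)N^{o(u^2)}$:
\begin{enumerate}
\item[(a)] with probability at least $2/3$, approximate $\log Z$ within $n^{1-\gamma}$;
\item[(b)] sample from a law $q$ with $d_{TV}(q,p(\cdot\mid\bbY))\le1/2$;
\item[(c)] sample from a law $q$ with $\KL(q\,\|\,p(\cdot\mid\bbY))\le n^{1-\gamma}$.
\end{enumerate}
This is so even for data sets in which $p=r$, all entries lie in $[-2,2]$, and $S_0$ and $S_1$ have condition number at most $2$.
\end{theorem}

The difference between the log marginal likelihood and the evidence lower bound (ELBO) is the KL divergence from the variational distribution to the posterior. This divergence can only decrease on passing to the marginal of $A$. Part (c) therefore rules out any algorithm with this running time that always returns a samplable distribution whose ELBO is within $n^{1-\gamma}$ of the log marginal likelihood. The variational family and the parameterization are unrestricted.

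\begin{theorem}\label{thm:laplace}
Under the conditions of Theorem~\ref{thm:lower}, no algorithm running in time $\chi(u)N^{o(u^2)}$ can, for every data set and state, return with probability at least $2/3$ a matrix $\hat A$ such that $f(\hat A)\ge\max_Af(A)-n^{1-\gamma}$.
\end{theorem}

Together, Theorems~\ref{thm:update} and~\ref{thm:laplace} show that the Laplace approximation does not reduce the order of the worst-case exponent of a coordinate update.

\paragraph{The source of the exponent $u^2$.}
When $S_1$ and $S_0$ are close to multiples of the identity, $-\log L$ is, to leading order, an affine function of
\begin{equation}\label{eq:J}
J(P)=\tr(BP)-\tr(HPHP),
\end{equation}
where the symmetric matrices $B$ and $H$ can be chosen freely. For any square matrix $T$, not necessarily symmetric, the choice $B=T^\top T$ and $H=(T+T^\top)/2$ gives
\[
J(P)=\min_{\Theta=\Theta^\top}\|T\Gamma-\Gamma\Theta\|_F^2 .
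\]
This vanishes exactly when the subspace is spanned by $u$ orthonormal eigenvectors of $T$. The eigenspaces of a nonsymmetric matrix need not be orthogonal. They can be placed so that each of the $u(u-1)/2$ orthogonality conditions is a prescribed bilinear equation. We use $u$ of these equations, together with a small linear term in $J$, to force all $u$ eigenvectors to represent the same unknown vector. The others then become arbitrary quadratic equations in that vector, and three such equations select one vertex of a graph. An envelope of dimension $u$ can therefore search for a clique of size proportional to $u^2$.

The construction is given in Section~\ref{sec:S3}. Theorems~\ref{thm:lower} and~\ref{thm:laplace} are proved in Sections~\ref{sec:S4} and~\ref{sec:S5}.

\section{Concluding remarks and discussion}\label{sec6}

For the prior studied here, Bayesian inference for the response envelope model takes polynomial time for each fixed envelope dimension. Under Assumption~\ref{eth}, the best possible exponent is of order $u^2$, whether one asks for an essentially exact answer or a very coarse variational one. In particular, no search over $N^{O(u)}$ starting values, followed by a polynomial-time local method, can be reliable on all data sets.

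The results have three limitations. First, the algorithm is a complexity bound and is not meant for practical use. Its constants are large, and its cost is polynomial in the prior scale, which is very large for vague priors. Second, the lower bounds concern the worst case. The data in Theorem~\ref{thm:lower} have as many predictors as responses and are not typical samples from an envelope model of dimension $u$. The state in Theorem~\ref{thm:laplace} is a permitted initialization, but we do not show that it is reached from the usual starting values. The lower bounds are thus compatible with the good performance of CALVI on the strong-signal designs of \citet{kim2026}. Third, the algorithm uses the isotropy of the inverse-Wishart scales. It would be useful to remove this restriction, and to determine the exponent when the data are drawn from the fitted model.

\clearpage
\section*{Supplementary Material}
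\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

Sections~\ref{sec:S1} and~\ref{sec:S2} prove the upper bounds, and Sections~\ref{sec:S3}--\ref{sec:S5} prove the lower bounds.

\subsubsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. We use the following two bounds, which hold for all $A$ because $C^\top C\succeq I$. First, the identity
$dP=(I-P)\,dC\,(C^\top C)^{-1}C^\top+\text{transpose}$ shows that $A\mapsto P$ is $2$-Lipschitz. Second, for $S\succ0$,
\[
d\log|C^\top SC|=2\tr\{(C^\top SC)^{-1}C^\top S\,dC\},\qquad
\|(C^\top SC)^{-1}C^\top S\|_{op}^2\le\frac{\lambda_{\max}(S)}{\lambda_{\min}(S)}.
\]
The spectra of $S_0$ and $S_1$ lie in $[1/N,N^{O(1)}]$. By \eqref{eq:post} and \eqref{eq:gram}, it follows that
\begin{equation}\label{eq:reg}
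|\log L(A)|\le N^{O(1)},\qquad |\log L(A)-\log L(A')|\le N^{O(1)}\|A-A'\|.
\end{equation}

\section{Proof of Proposition~\ref{prop:gauss}}\label{sec:S1}

We may increase $K$, so assume that it exceeds a large absolute constant. Put $R=K^7$ and $d_0=K^{11}$, and write $\mathcal F(C)=\prod_j|C^\top\Lambda_jC|^{s_j}$. Since $C^\top C\succeq I$, the spectrum of $C^\top\Lambda_jC$ lies in $[1/K,\,K\|C\|^2]$.

\paragraph{Step 1: Scalar approximation.}
We use Theorem 8.2 of \citet{trefethen2013}. If a function is analytic and bounded by $m$ inside the Bernstein ellipse of parameter $\varrho>1$ for an interval, then its Chebyshev interpolant of degree $d_0$ has error at most $4m\varrho^{-d_0}/(\varrho-1)$ on that interval.

Take the interval $\mathcal I=[K^{-1},K^{15}]$ and the ellipse through $1/(2K)$. Then $(\varrho+\varrho^{-1})/2\ge1+K^{-16}$, so $\varrho\ge1+K^{-8}$. Inside the ellipse, $x^{s_j}$ is analytic and bounded by $K^{16K}$. The interpolation error is therefore at most $4K^{16K+8}e^{-K^3/2}$. Computing the interpolant to $K^{O(1)}$ bits gives, in time $K^{O(1)}$, a rational polynomial $p_j$ of degree at most $d_0$ with
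\[
\sup_{x\in\mathcal I}|p_j(x)-x^{s_j}|\le e^{-K^3/5}.
\]
Define $\tilde{\mathcal F}(C)=\prod_j\det p_j(C^\top\Lambda_jC)$.

\paragraph{Step 2: The error for $\|C\|\le R$.}
All $3k$ eigenvalues then lie in $\mathcal I$. Both $\mathcal F$ and $\tilde{\mathcal F}$ are products of $3k$ factors bounded by $2K^{16K}$, so
\[
|h|\,|\mathcal F-\tilde{\mathcal F}|\le R^2\cdot3k\,e^{-K^3/5}(2K^{16K})^{3k}\le2^{-K-1}.
\]

\paragraph{Step 3: The error for $t=\|C\|>R$.}
A polynomial of degree at most $d_0$ that is bounded by $m$ on $[-1,1]$ is bounded by $m(2y)^{d_0}$ at $y>1$, by the extremal property of Chebyshev polynomials. Rescaling to $\mathcal I$ shows that, for $x\in[1/K,Kt^2]$,
\[
\max\{|p_j(x)|,x^{s_j}\}\le2K^{16K}(8t^2/R^2)^{d_0}.
\]
Since $\log(8t^2/R^2)\le3t/R$, we obtain
\[
|h|\,(\mathcal F+|\tilde{\mathcal F}|)\le\exp(10Kd_0t/R)=\exp(10K^5t).
\]
Now $\E\exp\{\|C-\E C\|^2/(4K)\}\le2^{K^2/2}$, and $\|C-\E C\|\ge t/2$ when $t>R$. Hence
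\[
\E\big[|h|\,|\mathcal F-\tilde{\mathcal F}|\,1\{\|C\|>R\}\big]
\le2^{K^2/2}\sup_{t\ge K^7}\exp\Big(10K^5t-\frac{t^2}{16K}\Big)\le2^{-K-1}.
\]
It remains to compute $\E[h\tilde{\mathcal F}]$.

\paragraph{Step 4: Exact integration.}
Let $x=\vecr C$, with mean $\bar x$ and covariance $\Sigma$. The function $h$ and the entries of the three Gram matrices are $m=1+3k(k+1)/2$ quadratic forms $x^\top\Theta_lx$, with $\Theta_l$ symmetric and rational. The function $h\tilde{\mathcal F}$ is a polynomial in these forms of degree at most $d_1=3kd_0+1$. It has at most $(d_1+1)^m=K^{O(k^2)}$ monomials and can be expanded in time $K^{O(k^2)}$.

For $\Theta(w)=\sum_lw_l\Theta_l$ with $w$ near zero, the moment generating function of a normal quadratic form \citep{mathai1992} is
\[
\E e^{x^\top\Theta(w)x}=\exp\Big\{\sum_{j\ge1}2^{j-1}\Big[\frac1j\tr\{(\Theta(w)\Sigma)^j\}+\bar x^\top\Theta(w)(\Sigma\Theta(w))^{j-1}\bar x\Big]\Big\}.
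\]
This formula holds also for singular $\Sigma$. The coefficient of $w^\alpha$ is $\E\prod_l(x^\top\Theta_lx)^{\alpha_l}/\alpha!$. We evaluate the right side in the ring of power series in $w_1,\dots,w_m$ truncated at degree $d_1$. This takes $K^{O(1)}$ ring operations, each consisting of $K^{O(k^2)}$ rational operations. All coefficients that occur have a common denominator of $K^{O(1)}$ bits and magnitude at most $2^{K^{O(1)}}$. We thus obtain $\E[h\tilde{\mathcal F}]$ exactly in time $K^{O(k^2)}$. \qed

\section{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:update}}\label{sec:S2}

Put $\tilde N=N+\log(1/\delta)$. We treat the case $k=u$. If $k=r-u$, use $D$ in place of $C$ and the second line of \eqref{eq:gram}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(a) Apply Proposition~\ref{prop:gauss} with
\[
h=1,\qquad(\Lambda_1,\Lambda_2,\Lambda_3)=(I,S_1,S_0^{-1}),\qquad(s_1,s_2,s_3)=(a+b,-a,-b),
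\]
and with $K$ a sufficiently large fixed power of $\tilde N$. By \eqref{eq:reg}, the expectation is at least $\exp(-N^{O(1)})$, so absolute error $2^{-K}$ gives relative error $\delta/2$. The factors $|S_0|^{-b}$ and \eqref{eq:const} can be evaluated to relative error $\delta/8$ in polynomial time.

(b) Compute the rational factorization $V_0\otimes U_0=T_0\diag(\sigma_j^2)T_0^\top$, with $T_0$ unit lower triangular. The numbers $\sigma_j$, $\sigma_j^{-1}$ and $\|T_0\|_{op}$ are at most $N^{O(1)}$. Write $\vecr A=\vecr A_0+T_0x$, so that the $x_j\sim\mathcal N(0,\sigma_j^2)$ are independent under the prior. The posterior density of $x_j$ given $x_1,\dots,x_{j-1}$ is proportional to
\[
w_j(x_1,\dots,x_j)=\exp\{-x_j^2/(2\sigma_j^2)\}\,\E_\pi[L\mid x_1,\dots,x_j].
\]

By \eqref{eq:reg}, there is an integer $R_1=\tilde N^{O(1)}$ such that the cube $[-R_1,R_1)^d$ has posterior probability at least $1-\delta/4$. Also by \eqref{eq:reg}, every $\log w_j$ is $\zeta$-Lipschitz on this cube in the maximum norm, for a power of two $\zeta=\tilde N^{O(1)}$. Let $h_0$ be the largest power of two not exceeding $\delta/(8d\zeta)$.

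Consider the following ideal procedure. For $j=1,\dots,d$, draw $x_j$ from the grid $h_0\mathbb Z\cap[-R_1,R_1)$, with probabilities proportional to $w_j$ evaluated at the grid values already drawn. At the end, add an independent uniform point of $[0,h_0)^d$. Rounding to the grid changes each $w_j$ by a factor of at most $e^{\zeta h_0}$, and the same is true of its integral over $x_j\in[-R_1,R_1)$. On the cube, the output density is therefore at least $e^{-2d\zeta h_0}$ times the posterior density. Its total variation distance from the posterior is at most $2d\zeta h_0+\delta/4\le\delta/2$.

Each draw is implemented by rejection. Divide $[-R_1,R_1)$ into $2R_1\zeta$ cells of length $1/\zeta$. Choose a cell with probability proportional to the value of $w_j$ at its left endpoint, and then choose a grid point uniformly in that cell. Accept with probability
\[
\frac{w_j(\text{point})}{e\,w_j(\text{left endpoint})}\in[e^{-2},1].
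\]
An accepted point has the required law. Stop after $O(\log(d/\delta))$ trials, and compute all weights and probabilities to relative accuracy $(\delta/\tilde N)^c$ for a large constant $c$. These two changes alter the output law by at most $\delta/2$ in total variation.

The procedure uses $\tilde N^{O(1)}$ evaluations of $\E_\pi[L\mid x_1,\dots,x_j]$. Given grid values of $x_1,\dots,x_j$, the matrix $C$ is normal under the prior, with rational mean and covariance whose norms and bit lengths are $\tilde N^{O(1)}$. Each evaluation therefore takes time $\tilde N^{O(k^2)}$, exactly as in part (a). The final uniform point can be generated to any requested precision.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:update}]
Apart from its first term, \eqref{eq:f} is a concave quadratic function of $A$, and its negative Hessian is at least the prior precision. Thus $e^f$ is proportional to $|C^\top C|^{\kappa/2}$ times a normal density, whose mean and covariance have norms and bit lengths $N^{O(1)}$. Under this normal law, the expectation of $|C^\top C|^{\kappa/2}$ is at least $1$, and the expectation of $\|C\|^2|C^\top C|^{\kappa/2}$ is at most $\exp(N^{O(1)})$. Apply Proposition~\ref{prop:gauss} with $\Lambda_j=I$, $(s_1,s_2,s_3)=(\kappa/2,0,0)$ and $K=\tilde N^{O(1)}$. Take $h$ to be $1$, each entry of $A$, and each product of two entries. Ratios of the results give the first two moments to the required accuracy.
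\end{proof}

\section{Encoding a clique in an envelope}\label{sec:S3}

Fix a graph on $\{1,\dots,v\}$ and an integer $2\le\ell\le v$. By adding isolated vertices, we may assume that $v$ exceeds any given constant. Let $u$ be the least integer with
\[
u(u-3)/2\ge3\ell+1 .
\]
Then $u\ge6$ and $u^2=O(\ell)$. In what follows, ``clique'' means a clique of size $\ell$.

We choose several small or large parameters in succession, each of them an integer power of $v$. The symbol $\Os(y)$ denotes a quantity of norm at most $v^cy$. The constant $c$ may depend on the exponents of the parameters already fixed. It does not depend on the graph, on $\ell$, or on the parameters still to be chosen.

\subsection{A system of \texorpdfstring{$3\ell+1$}{3l+1} quadratic equations}

For $y=(y^1,\dots,y^\ell)\in(\R^v)^\ell$, put $s_i=\sum_jj\,y^i_j$, and define
\[
\phi_{i0}=\|y^i\|^2-1,\qquad
\phi_{i1}=\sum_jj\,(y_j^i)^2-s_i,\qquad
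\phi_{i2}=\sum_jj^2(y_j^i)^2-s_i^2\qquad(1\le i\le\ell),
\]
\[
\phi_*=\sum_{i<i'}\ \sum_{j,j'\ \text{equal or nonadjacent}}y^i_j\,y^{i'}_{j'}.
\]

\begin{lemma}\label{lem:quad}
If the graph has a clique, then these $3\ell+1$ polynomials have a common zero $y$ with $\|y\|^2=\ell$. There is $\epsilon_1=v^{-O(1)}$ such that, if all of them have absolute value at most $\epsilon_1$ at some point, then the graph has a clique.
\end{lemma}

\begin{proof}
For the first claim, let the $y^i$ be the standard basis vectors indexed by the vertices of the clique. For the second, note that $\|y^i\|^2\le2$, so $s_i=\Os(1)$ and
\[
\sum_j(j-s_i)^2(y^i_j)^2=\phi_{i2}-2s_i\phi_{i1}+s_i^2\phi_{i0}=\Os(\epsilon_1).
\]
Let $j_i$ be the vertex nearest to $s_i$. All other $j$ satisfy $|j-s_i|\ge1/2$, so $y^i=\pm e_{j_i}+\Os(\sqrt{\epsilon_1})$. The polynomials are $\Os(1)$-Lipschitz on the relevant bounded set. At $y^i=-e_{j_i}$ we have $\phi_{i1}=2j_i\ge2$, so the sign is positive when $\epsilon_1$ is small. The value of $\phi_*$ at $(e_{j_1},\dots,e_{j_\ell})$ is then an integer of size $\Os(\sqrt{\epsilon_1})$, and hence is zero. Thus $j_1,\dots,j_\ell$ form a clique.
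\end{proof}

\subsection{One bilinear equation for each pair of vectors}

Write vectors in $\R^{1+\ell v}$ as $z=(z_0,x)$. Put
\[
\alpha=\frac1{u\ell},\qquad\sigma=\alpha^2\ell,\qquad J_*=\frac{u\sigma}{1+\sigma}\le\frac18 .
\]
For each pair $1\le i<j\le u$ we define a symmetric matrix $\Phi_{ij}$. For the $u$ pairs that are adjacent in the cycle $1,2,\dots,u,1$, let
\[
z^\top\Phi_{ij}z'=x^\top x'-\sigma z_0z_0' .
\]
There are $u(u-3)/2\ge3\ell+1$ other pairs. Assign each polynomial $\phi$ of Lemma~\ref{lem:quad} to a different one of them, and define $\Phi_{ij}$ by
\[
z^\top\Phi_{ij}z=z_0^2\,\phi\big(x/(\alpha z_0)\big).
\]
For the unused pairs, set $\Phi_{ij}=0$. All these matrices are rational and $\Os(1)$.

\begin{lemma}\label{lem:copy}
If the graph has a clique, then some unit vector $z=(z_0,x)$ satisfies $z^\top\Phi_{ij}z=0$ for all $i<j$ and $u\|x\|^2=J_*$. There is $\epsilon_2=v^{-O(1)}\le1/8$ such that the graph has a clique whenever there are unit vectors $z_i=(z_{i0},x_i)$, $1\le i\le u$, with
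\[
\max_{i<j}|z_i^\top\Phi_{ij}z_j|\le\epsilon_2,\qquad\sum_i\|x_i\|^2\le J_*+\epsilon_2 .
\]
\end{lemma}

\begin{proof}
For the first claim, take $z=(1,\alpha y)/\sqrt{1+\sigma}$ with $y$ from Lemma~\ref{lem:quad}.

For the second, change signs so that $z_{i0}\ge0$. Since $\|x_i\|^2\le1/4$, we have $z_{i0}\ge\|x_i\|$, and so
\[
|z_{i0}-z_{j0}|=\frac{\big|\|x_i\|^2-\|x_j\|^2\big|}{z_{i0}+z_{j0}}\le\|x_i-x_j\|.
\]
For a pair that is adjacent in the cycle,
\[
-\epsilon_2\le x_i^\top x_j-\sigma z_{i0}z_{j0}
=\frac{1+\sigma}{2}\big(\|x_i\|^2+\|x_j\|^2\big)-\sigma-\frac12\|x_i-x_j\|^2+\frac\sigma2(z_{i0}-z_{j0})^2 .
\]
Summing around the cycle and using $(1+\sigma)J_*=u\sigma$ gives
\[
\frac{1-\sigma}{2}\sum_{i=1}^u\|x_i-x_{i+1}\|^2\le(u+2)\epsilon_2,\qquad x_{u+1}=x_1 .
\]
Hence $z_i=z_1+\Os(\sqrt{\epsilon_2})$ for every $i$, and $z_1^\top\Phi_{ij}z_1=\Os(\sqrt{\epsilon_2})$ for every pair. All the polynomials of Lemma~\ref{lem:quad} are therefore $\Os(\sqrt{\epsilon_2})$ at $y=x_1/(\alpha z_{10})$. Choose $\epsilon_2$ so that this bound is at most $\epsilon_1$.
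\end{proof}

\subsection{Orthonormal eigenvectors of a nonsymmetric matrix}

Let $r_0=(1+\ell v)u(u+1)/2$, and split the coordinates of $\R^{r_0}$ as
\[
\R^{r_0}=\bigoplus_{i=1}^u\mathcal U_i\ \oplus\ \mathcal U_0,\qquad\mathcal U_0=\bigoplus_{i<j}\mathcal V_{ij},
\]
where each $\mathcal U_i$ with $i\ge1$ and each $\mathcal V_{ij}$ is a copy of $\R^{1+\ell v}$. Order the coordinates so that, for $i\le u$, the vector $e_i$ is the $z_0$-coordinate of $\mathcal U_i$. Put $\Pi=I-\sum_{i\le u}e_ie_i^\top$.

Define a linear map $N_0$ that vanishes on $\mathcal U_0$ and sends each $\mathcal U_i$ into $\mathcal U_0$, as follows. For $z\in\mathcal U_i$, the vector $N_0z$ has component $z$ in $\mathcal V_{ij}$ for $j>i$, component $\Phi_{ji}z$ in $\mathcal V_{ji}$ for $j<i$, and no other components. Then $N_0=\Os(1)$ and $N_0^2=0$. For a small parameter $\varepsilon$, put $R=I+\varepsilon N_0$, so that $R^{-1}=I-\varepsilon N_0$. If $i<j$, $z\in\mathcal U_i$ and $z'\in\mathcal U_j$, then $Rz$ and $Rz'$ overlap only in $\mathcal V_{ij}$, and
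\begin{equation}\label{eq:inner}
(Rz)^\top(Rz')=\varepsilon^2z^\top\Phi_{ij}z'.
\end{equation}

Let $\Delta$ be multiplication by $i$ on $\mathcal U_i$ for $0\le i\le u$, and let $T=R\Delta R^{-1}$. For a large parameter $\lambda$, define
\[
H=\frac\lambda2(T+T^\top),\qquad B=\lambda^2T^\top T+\Pi,
\]
\[
Q_i=B-2\lambda iH+\lambda^2i^2I=\lambda^2(T-iI)^\top(T-iI)+\Pi\succeq0 .
\]
Let $J$ be as in \eqref{eq:J}. For an $r_0\times u$ matrix $\Xi$ with columns $\xi_i$, put $J_0(\Xi)=\sum_i\xi_i^\top Q_i\xi_i$. If $\Gamma$ has orthonormal columns and $P=\Gamma\Gamma^\top$, then
\begin{equation}\label{eq:Jmin}
J(P)=\lambda^2\min_{\Theta=\Theta^\top}\|T\Gamma-\Gamma\Theta\|^2+\tr(\Pi P)\le J_0(\Gamma).
\end{equation}
The minimum is attained at the symmetric part of $\Gamma^\top T\Gamma$, which gives the equality. Taking $\Theta=\diag(1,\dots,u)$ gives the inequality.

\begin{proposition}\label{prop:gadget}
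Let $g=\epsilon_2/16$. One can choose $\varepsilon^{-1}$ and $\lambda$ to be fixed powers of $v$ so that the following hold.
\begin{enumerate}
\item[(a)] If the graph has a clique, then $J_0(\Gamma)\le J_*+g$ for some $\Gamma$ with orthonormal columns.
\item[(b)] If $J(P)\le J_*+8g$ for some orthogonal projection $P$ of rank $u$, then the graph has a clique.
\end{enumerate}
\end{proposition}

\begin{proof}
We choose $\varepsilon$ first and then $\lambda\ge\varepsilon^{-1}$. In this proof the $\Os$ exponents depend on neither. Take $\varepsilon$ small enough that $\|R^{\pm1}\|_{op}\le2$.

(a) Let $z_i\in\mathcal U_i$ be copies of the vector in Lemma~\ref{lem:copy}, and put $\gamma_i=Rz_i/\|Rz_i\|$. By \eqref{eq:inner} the $\gamma_i$ are orthonormal. Since $T\gamma_i=i\gamma_i$,
\[
J_0(\Gamma)=\sum_i\|\Pi\gamma_i\|^2=J_*+\Os(\varepsilon),
\]
which is at most $J_*+g$ for small $\varepsilon$.

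(b) Note that $J_*+8g\le1/4$. Choose an orthonormal basis $\gamma_1,\dots,\gamma_u$ of the range of $P$ in which the minimizer $\Theta$ in \eqref{eq:Jmin} is diagonal, with entries $\theta_l$. Then $\|(T-\theta_lI)\gamma_l\|\le1/\lambda$, and so
\[
\|(\Delta-\theta_lI)R^{-1}\gamma_l\|\le2/\lambda .
\]
Let $i(l)\in\{0,\dots,u\}$ be the index nearest to $\theta_l$, and let $z_l'$ be the component of $R^{-1}\gamma_l$ in $\mathcal U_{i(l)}$. The other eigenvalues of $\Delta$ are at distance at least $1/2$ from $\theta_l$. Hence
\begin{equation}\label{eq:near}
\gamma_l=Rz_l'+\Os(1/\lambda)=z_l'+\Os(\varepsilon).
\end{equation}

If some $i\in\{1,\dots,u\}$ were different from every $i(l)$, then \eqref{eq:near} would give $\|Pe_i\|=\Os(\varepsilon)$. This is impossible, because
\[
\sum_{i=1}^u\big(1-\|Pe_i\|^2\big)=\tr(\Pi P)\le1/4 .
\]
So $l\mapsto i(l)$ is a permutation of $\{1,\dots,u\}$, and we may assume that it is the identity.

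By \eqref{eq:near}, $\|z_i'\|=1+\Os(\varepsilon)$. Put $z_i=z_i'/\|z_i'\|=(z_{i0},x_i)$. The orthogonality of the $\gamma_i$, together with \eqref{eq:inner} and \eqref{eq:near}, gives
\[
z_i^\top\Phi_{ij}z_j=\Os\big(1/(\lambda\varepsilon^2)\big),\qquad
\sum_i\|x_i\|^2=\tr(\Pi P)+\Os(\varepsilon)\le J_*+\epsilon_2/2+\Os(\varepsilon).
\]
For small $\varepsilon$ and then large $\lambda$, Lemma~\ref{lem:copy} applies.
\end{proof}

From now on $\varepsilon$ and $\lambda$ are fixed. The quantities $H$, $B$, $Q_i$ and $1/g$ are then $\Os(1)$, and they are rational and computable in time $v^{O(1)}$.

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:S4}

\paragraph{Step 1: The data.}
Take $r=p=r_0$. Let $t$ be a small parameter, and let $n'\ge t^{-3}$ be a large one. Choose rational symmetric matrices $E$ and $\beta$, both equal to $I+\Os(t)$, such that
\[
E^2=I+tH+t^2B+\Os(t^3),\qquad E^2+\beta^2=2(I-tH)^{-1}+\Os(t^3).
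\]
They are obtained from the approximation $(I+X)^{1/2}\approx I+X/2-X^2/8$. The data consist of the pairs
\[
(X_i,Y_i)=\pm(e_j,\beta e_j)\quad\text{and}\quad\pm(0,Ee_j),\qquad j=1,\dots,r,
\]
each repeated $n'$ times. Thus $n=4rn'$ and the data are centered. Moreover,
\[
\bbX^\top\bbX=2n'I,\qquad\bbY^\top\bbX=2n'\beta,\qquad\bbY^\top\bbY=2n'(E^2+\beta^2).
\]
Under \eqref{eq:prior} it follows that
\[
\frac{S_1}{2n'}=I+tH+t^2B+\Os(t^3),\qquad4n'S_0^{-1}=I-tH+\Os(t^3).
\]
For small $t$, the entries and condition numbers satisfy the bounds stated in the theorem.

\paragraph{Step 2: The likelihood.}
For symmetric $X=\Os(t)$ we have $\log|I+X|=\tr X-\frac12\|X\|^2+\Os(t^3)$. Therefore, uniformly in $A$,
\begin{align*}
\log|\Gamma^\top(S_1/2n')\Gamma|&=t\tr(HP)+t^2\tr(BP)-\tfrac12t^2\tr(HPHP)+\Os(t^3),\\
\log|\Gamma^\top(4n'S_0^{-1})\Gamma|&=-t\tr(HP)-\tfrac12t^2\tr(HPHP)+\Os(t^3).
\end{align*}
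The sum of these two lines is $t^2J(P)+\Os(t^3)$. Both $a$ and $b$ equal $n/2+O(r)$, so
\[
\log L(A)=c_0-\frac{nt^2}{2}J(P)+\Os(nt^3),\qquad c_0=-au\log(2n')+bu\log(4n')-b\log|S_0| .
\]
Put
\[
\mathcal E(A)=\frac{J(P)-J_*}{g},\qquad\omega=\frac{nt^2g}{2},\qquad c_1=c_0-\frac{nt^2J_*}{2}.
\]
Fix $t$ small enough that
\begin{equation}\label{eq:lik}
|\log L(A)-c_1+\omega\mathcal E(A)|\le\omega\qquad\text{for all }A .
\end{equation}
The function $\mathcal E$ is $\Os(1)$-Lipschitz, and it can be evaluated exactly at a rational $A$.

\paragraph{Step 3: The two cases.}
If the graph has no clique, then $\mathcal E>8$ everywhere by Proposition~\ref{prop:gadget}(b). By \eqref{eq:lik},
\begin{equation}\label{eq:no}
\log Z\le c_1-7\omega .
\end{equation}

Suppose that it has a clique. Proposition~\ref{prop:gadget}(a) and \eqref{eq:Jmin} give a projection $P$ with $J(P)\le J_*+g$, and in particular $\tr(\Pi P)\le1/4$. This trace is the sum of the squared sines of the principal angles between the range of $P$ and $\operatorname{span}(e_1,\dots,e_u)$. Hence $P$ corresponds to a matrix $A^*$ with $\|A^*\|\le1$ and $\mathcal E(A^*)\le1$. On a ball of radius $v^{-O(1)}$ about $A^*$ we have $\mathcal E\le2$, and this ball has prior probability at least $\exp(-v^{c})$ for a constant $c$.

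Choose $n'$ to be a power of $v$, with exponent depending on $\gamma$, so large that $\omega\ge v^c$ and $\omega\ge2n^{1-\gamma}+2$. Then \eqref{eq:lik} gives
\begin{equation}\label{eq:yes}
\log Z\ge c_1-4\omega,\qquad\Pr(\mathcal E(A)>7\mid\bbY)\le e^{c_1-6\omega}/Z\le e^{-2\omega}.
\end{equation}

\paragraph{Step 4: Deciding the clique problem.}
The bounds on $\log Z$ in \eqref{eq:no} and \eqref{eq:yes} differ by $3\omega$, and $c_1$ is explicit. An algorithm for task (a) therefore decides whether the graph has a clique.

For tasks (b) and (c), suppose that the graph has a clique. If $d_{TV}(q,p(\cdot\mid\bbY))\le1/2$, then $q(\mathcal E>7)\le1/2+e^{-2\omega}\le2/3$. If $\KL(q\,\|\,p(\cdot\mid\bbY))\le n^{1-\gamma}$, then the data-processing inequality for the event $\{\mathcal E>7\}$ gives
\[
2\omega\,q(\mathcal E>7)-\log2\le n^{1-\gamma},
\]
so that $q(\mathcal E>7)\le1/4$. In either case, a sample $\hat A$ requested at precision $h=v^{-O(1)}$ satisfies $\mathcal E(\hat A)\le8$ with probability at least $1/4$. This never happens if the graph has no clique. A constant number of samples thus decides the problem with bounded error.

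The instance is built in time $v^{O(1)}$, and it has $N=v^{O(1)}$ and $u^2=O(\ell)$. An algorithm with running time $\chi(u)N^{o(u^2)}$ would decide the clique problem in time $\chi'(\ell)v^{o(\ell)}$ for a computable $\chi'$. This contradicts Assumption~\ref{eth}. \qed

\section{Proof of Theorem~\ref{thm:laplace}}\label{sec:S5}

\paragraph{Step 1: The data and the state.}
Take $r=u+r_0$, so that $A$ is an $r_0\times u$ matrix, with columns $a_1,\dots,a_u$. We choose small parameters $\vartheta$ and $t$, in this order, and then $n\ge t^{-3}$. Define
\begin{align*}
W&=\diag(1+ti)_{i\le u}, & \Sigma_1&=\diag(1-ti-2t^2+2t^2\vartheta\lambda^2i^2)_{i\le u},\\
W_0&=I+2t\vartheta\lambda H+t^2\vartheta B, & \Sigma_2&=I-2t\vartheta\lambda H+t^2\vartheta B .
\end{align*}
All four matrices are positive definite for small $t$. Multiplying out gives
\begin{equation}\label{eq:pencil}
\tfrac12\big\{W_{ii}\Sigma_2+(\Sigma_1)_{ii}W_0\big\}=(1-t^2)I+t^2\vartheta Q_i+\Os(t^3).
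\end{equation}

Choose a rational, symmetric, block-diagonal matrix $E$ with $E^2=r\diag(\Sigma_1,\Sigma_2)+\Os(t^3)$. Let the responses be $\pm Ee_j$ for $j=1,\dots,r$, each repeated $n/(2r)$ times. Take $p=1$ and $\bbX=0$. The state consists of $W$, $W_0$, $\eta_q=0$, $\mu_q=0$ and $\Sigma_q=I/n$. Then $G_1$ and $G_2$ are block diagonal, and both equal $n\diag(\Sigma_1,\Sigma_2)+\Os(nt^3)$.

\paragraph{Step 2: Expansion of the objective.}
We have $\kappa/2=n+O(r)$ and $0\le\log|C^\top C|\le\|A\|^2$. By \eqref{eq:f} and \eqref{eq:pencil}, for all $A$,
\begin{equation}\label{eq:fexp}
\frac{f(A)-f(0)}{n}=\log|I+A^\top A|-(1-t^2)\|A\|^2-t^2\vartheta J_0(A)+\Os(t^3)\|A\|^2 .
\end{equation}

Suppose that $f(A)\ge f(0)$, and let $x$ be the largest eigenvalue of $A^\top A$. Since $J_0\ge0$, for small $t$ equation \eqref{eq:fexp} gives
\[
\tfrac14\min(x,x^2)\le x-\log(1+x)\le2t^2\|A\|^2\le2ut^2x .
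\]
Hence $x\le8ut^2$. It is therefore enough to consider $A=t\Xi$ with $\|\Xi\|^2\le8u^2$. On this set, expanding the logarithm in \eqref{eq:fexp} gives
\begin{equation}\label{eq:quartic}
\mathcal G(A):=\frac{f(A)-f(0)}{nt^4}=\frac u2-\frac12\|\Xi^\top\Xi-I\|^2-\vartheta J_0(\Xi)+\Os(t).
\end{equation}
Once $\vartheta$ is fixed, we choose $t$ so that the error term is at most $\vartheta g$.

\paragraph{Step 3: The two cases.}
If the graph has a clique, take $\Xi$ to be the matrix in Proposition~\ref{prop:gadget}(a). This shows that
\[
\max_A\mathcal G(A)\ge u/2-\vartheta(J_*+2g).
\]

Conversely, suppose that $\mathcal G(A)\ge u/2-\vartheta(J_*+5g)$ for some $A$. The right side is positive, so \eqref{eq:quartic} applies and gives
\[
\tfrac12\|\Xi^\top\Xi-I\|^2+\vartheta J_0(\Xi)\le\vartheta(J_*+6g)\le\vartheta/4 .
\]
The polar factor $\Gamma=\Xi(\Xi^\top\Xi)^{-1/2}$ then satisfies $\|\Gamma-\Xi\|\le\sqrt\vartheta$. By \eqref{eq:Jmin},
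\[
J(\Gamma\Gamma^\top)\le J_0(\Gamma)\le J_*+6g+\Os(\sqrt\vartheta).
\]
We fix $\vartheta$ so that the last term is at most $2g$. By Proposition~\ref{prop:gadget}(b), the graph has a clique.

\paragraph{Step 4: Deciding the clique problem.}
Choose $n=v^{O(1)}$ to be a multiple of $2r$ with $n^{1-\gamma}\le nt^4\vartheta g$. Let $\hat A$ satisfy $f(\hat A)\ge\max f-n^{1-\gamma}$. If the graph has a clique, then $\mathcal G(\hat A)\ge u/2-\vartheta(J_*+3g)$. If it has none, then $\mathcal G(\hat A)<u/2-\vartheta(J_*+5g)$. Evaluating $f(\hat A)$ distinguishes the two cases. Again $N=v^{O(1)}$ and $u^2=O(\ell)$, so a running time of $\chi(u)N^{o(u^2)}$ contradicts Assumption~\ref{eth}. \qed

\begin{thebibliography}{99}
\bibitem[Barvinok(1993)]{barvinok1993} Barvinok, A. I. (1993). Feasibility testing for systems of real quadratic equations. \emph{Discrete \& Computational Geometry}, 10, 1--13.
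\bibitem[Chakraborty and Su(2024)]{chakraborty2024} Chakraborty, S. and Su, Z. (2024). A comprehensive Bayesian framework for envelope models. \emph{Journal of the American Statistical Association}, 119, 2129--2139.
\bibitem[Chen et al.(2006)]{chen2006} Chen, J., Huang, X., Kanj, I. A., and Xia, G. (2006). Strong computational lower bounds via parameterized complexity. \emph{Journal of Computer and System Sciences}, 72, 1346--1367.
\bibitem[Cook et al.(2016)]{cook2016} Cook, R. D., Forzani, L., and Su, Z. (2016). A note on fast envelope estimation. \emph{Journal of Multivariate Analysis}, 150, 42--54.
\bibitem[Cook et al.(2010)]{cook2010} Cook, R. D., Li, B., and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression. \emph{Statistica Sinica}, 20, 927--960.
\bibitem[Cook and Zhang(2016)]{cookzhang2016} Cook, R. D. and Zhang, X. (2016). Algorithms for envelope estimation. \emph{Journal of Computational and Graphical Statistics}, 25, 284--300.
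\bibitem[Cygan et al.(2015)]{cygan2015} Cygan, M., Fomin, F. V., Kowalik, \L., Lokshtanov, D., Marx, D., Pilipczuk, M., Pilipczuk, M., and Saurabh, S. (2015). \emph{Parameterized Algorithms}. Springer.
\bibitem[Ge et al.(2021)]{ge2021} Ge, R., Lee, H., Lu, J., and Risteski, A. (2021). Efficient sampling from the Bingham distribution. In \emph{Proceedings of the 32nd International Conference on Algorithmic Learning Theory}.
\bibitem[Grigoriev and Pasechnik(2005)]{grigoriev2005} Grigoriev, D. and Pasechnik, D. V. (2005). Polynomial-time computing over quadratic maps I: Sampling in real algebraic sets. \emph{Computational Complexity}, 14, 20--52.
\bibitem[Impagliazzo and Paturi(2001)]{impagliazzo2001} Impagliazzo, R. and Paturi, R. (2001). On the complexity of $k$-SAT. \emph{Journal of Computer and System Sciences}, 62, 367--375.
\bibitem[Khare et al.(2017)]{khare2017} Khare, K., Pal, S., and Su, Z. (2017). A Bayesian approach for envelope models. \emph{The Annals of Statistics}, 45, 196--222.
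\bibitem[Kim et al.(2026)]{kim2026} Kim, S., Lee, K., and Park, Y. (2026). Laplace variational inference for Bayesian envelope models. arXiv:2603.00927.
\bibitem[Lai et al.(2025)]{lai2025} Lai, Z., Lim, L.-H., and Tang, T. (2025). Stiefel optimization is NP-hard. arXiv:2507.02839.
\bibitem[Lai et al.(2024)]{lai2024} Lai, Z., Lim, L.-H., and Ye, K. (2024). Grassmannian optimization is NP-hard. arXiv:2406.19377.
\bibitem[Mathai and Provost(1992)]{mathai1992} Mathai, A. M. and Provost, S. B. (1992). \emph{Quadratic Forms in Random Variables}. Marcel Dekker.
\bibitem[Power(2026)]{power2026} Power, S. (2026). A complexity bound for the Kent--Ganeiber--Mardia sampler for the Bingham distribution. arXiv:2608.20475.
\bibitem[Trefethen(2013)]{trefethen2013} Trefethen, L. N. (2013). \emph{Approximation Theory and Approximation Practice}. SIAM.
\bibitem[Wang and Blei(2013)]{wang2013} Wang, C. and Blei, D. M. (2013). Variational inference in nonconjugate models. \emph{Journal of Machine Learning Research}, 14, 1005--1031.
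\end{thebibliography}

\end{document}
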